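\documentclass[11pt,reqno,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,mathtools,enumitem}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\N}{\mathbb{N}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rlasso}{\texttt{rLasso}}

\begin{document}

\title{Sparse recovery from optimally chosen function samples --\\
A bounded orthonormal basis that requires two logarithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
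\maketitle

\begin{abstract}
We study whether a careful choice of the sampling points can lower the cost of sparse recovery in bounded orthonormal systems to that of general linear measurements.
In general, it cannot.
We construct an orthonormal basis of $\pm1$-valued functions with the following property.
If $n\geq2$ and $N\geq n\log^{15}(en)$, then recovering all $n$-term combinations of the first $N$ basis functions takes at least $c\,n\log n\log(eN/n)$ samples, for every point set and every decoder.
This exceeds the known lower bound for instance optimality by the factor $\log n$ and matches a recent upper bound of Burstein, Iosevich and Krause.
For the same basis, we bound the size of weighted discretizations from below.
For $\log^2N\leq m\leq N/\log^{15}N$, we also determine the order of the $m$-th sampling width of its $N$-dimensional Wiener ball.
Finally, for the ordinary Walsh system with a suitable search space, we show that with high probability the same lower bound holds for all subsets of a large pool of random points.
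\end{abstract}

\section{Introduction}

Suppose that a function $f\colon\Omega\to\C$ on a probability space $(\Omega,\mu)$ is to be reconstructed from its values at points $\X=\{x^1,\ldots,x^m\}\subset\Omega$.
Any map of the form $T_\X(f)=T(f(x^1),\ldots,f(x^m))$ is called a decoder.
We fix an orthonormal basis $\mathcal B=\{b_j\colon j\in I\}$ of continuous functions with $|b_j|\leq B$, and a search space $V_J=\operatorname{span}(b_j\colon j\in J)$ of dimension $N=|J|$.

Moeller, Neumayer, Pozharska, Sommerfeld and Ullrich \cite[Thm.~2.9]{MNPSU} showed that Square Root Lasso (\rlasso) obeys the instance-optimal estimate
\begin{equation}\label{eq:IO}
\|f-T_\X(f)\|_{L_q}\leq C n^{1/2-1/q}\bigl(n^{-1/2}\sigma_n(f)_{\mathcal A_1}+\|f-P_Jf\|_{L_\infty}\bigr),\qquad f\in\mathcal A_1,
\end{equation}
for $2\leq q\leq\infty$.
Here, the Wiener space $\mathcal A_1$ carries the norm $\sum_j|\langle f,b_j\rangle|$, the best $n$-term approximation error in this norm is $\sigma_n(f)_{\mathcal A_1}$, and $P_J$ is the orthogonal projection onto $V_J$.
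For fixed $B$, their result uses $m\asymp n\log^2n\log N$ independent and identically distributed (iid) points.
They also proved that \eqref{eq:IO} with $q=2$ forces
\begin{equation}\label{eq:old}
m\gtrsim n\log(N/4n)
\end{equation}
for all points and decoders \cite[Thm.~3.6]{MNPSU}.

The two bounds concern different kinds of information.
The upper one is about random points, whereas the proof of \eqref{eq:old} applies to arbitrary linear measurements.
For least squares on a single subspace, the logarithmic oversampling is caused by the randomness and disappears for well-chosen points, see \cite{LiTe22,BSU23} and \cite[Rems.~4.4 and 5.2]{MNPSU}.
One may therefore hope that well-chosen points attain \eqref{eq:old} in every bounded orthonormal system.

\paragraph{Contribution.}
We disprove this and identify the correct order for the hardest unimodular bases.
We construct one orthonormal basis $\mathcal B^\ast=\{b_j\colon j\in\N\}$ of continuous $\pm1$-valued functions on the Cantor group, and take $J=\{1,\ldots,N\}$.
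For all parameters with
\begin{equation}\label{eq:range}
n\geq2\qquad\text{and}\qquad N\geq n\log^{15}(en),
\end{equation}
the smallest number of samples for which \eqref{eq:IO} can hold, with a sufficiently large constant $C$, is
\begin{equation}\label{eq:main}
m\asymp n\log n\log(eN/n),
\end{equation}
see Theorem~\ref{thm:sharp}.
Our contribution is the lower bound; the upper bound follows from \cite{BIKa}.
The lower bound is valid for every point set, every decoder, every $q$ and every finite $C$, because with fewer points some non-zero $n$-term function vanishes at all of them.
Thus, in a theorem that covers all bounded orthonormal systems, at most one factor $\log n$ can be removed from $n\log^2n\log N$ when $N\geq n^2$, however the points are designed.

The same basis restricts discretization with arbitrary non-negative weights.
By Theorem~\ref{thm:main}, preserving the squared $L_2$-norm of all $n$-term functions up to the factors $1\pm\delta$ takes at least a constant multiple of
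\begin{equation}\label{eq:Phi}
\Phi_\delta(n,N)\coloneqq n\min\bigl\{\delta^{-2}\log n\log(eN/n),\,(N/n)^{1/14}\bigr\}
\end{equation}
points, for all $2\leq n\leq N$ and $0<\delta<1$.
Consequences for sampling widths and for large subsystems of bounded orthonormal systems are given in Corollaries~\ref{cor:widths} and~\ref{cor:subsystems}.

The idea is as follows.
The indicator function of an affine subspace of codimension $k$ in a binary vector space is a Walsh polynomial with $2^k$ terms.
Too few random points miss one of these subspaces, but a designed set of the same size might meet them all.
We therefore split the Walsh basis into blocks and compose each block with its own permutation of the domain, in a way that preserves orthonormality.
No point set can be adapted to all of these permutations.
If $N/n$ is small, there are far fewer blocks than sampling points, so a single block has to succeed with overwhelming probability.
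This is the content of Proposition~\ref{prop:random}.

The basis is built for this purpose, and its existence is proved by a probabilistic argument.
We claim nothing for the trigonometric system on the torus.
For the ordinary Walsh system, Theorem~\ref{thm:pool} gives the lower bound for a particular search space and all subsets of a large iid pool, but not for arbitrary points.

\paragraph{Related work and broader impact.}
The sample count in \cite{MNPSU} comes from bounds for the restricted isometry property (RIP) of the type proved by Haviv and Regev \cite{HaRe17}.
In a recent preprint, Burstein, Iosevich and Krause \cite{BIKa} lowered it to the order \eqref{eq:main} for random rows of complex Hadamard matrices.
We use their theorem only for upper bounds.

The closest earlier lower bound is due to B{\l}asiok, Lopatto, Luh, Marcinek and Rao \cite{BLLMR}.
They showed that \emph{random} rows of the Walsh matrix require the order \eqref{eq:main} once $n$ and $N/n$ exceed a power of $\log N$.
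The use of affine subspaces and of a second moment over their intersections is theirs.
An earlier bound for random Fourier rows is in \cite{BLM18}.
These results leave room for a better choice of the rows.
For arbitrary points and $B=1$, the strongest bound known to us is $\min\{N,n\log N\}$ for the Walsh system.
It combines \eqref{eq:old} with the argument behind an example of Bourgain, see \cite{Tal98,GMPT08} and Remark~\ref{rem:window}.
For $N\geq n^2$, it has the same order as \eqref{eq:old}.

The bound \eqref{eq:old} cannot be raised for all systems, since the Rademacher functions attain it \cite[Chap.~9]{FoRa13}.
Moreover, Dai, Ran and Temlyakov \cite{DRT26} showed that every real $N$-dimensional subspace of $L_2$ has \emph{some} orthonormal basis whose $n$-term functions can be discretized with $\mathcal O(n\log(eN/n))$ weighted points.
Our result describes the opposite extreme.

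Three further ingredients are borrowed.
Applying a martingale inequality to the largest number of disjoint copies of a structure is an idea of Bollob\'as \cite{Bol88}.
Defeating all small point sets by a random set system is familiar from lower bounds for $\varepsilon$-nets \cite{KPW92}.
The blockwise modification of a Hadamard matrix is a form of the generalized tensor product in \cite{Dit04}.

\paragraph{Outline.}
Section~\ref{sec:basis} contains the construction and the main estimate.
In Section~\ref{sec:IO}, we derive the consequences for decoders and widths.
Section~\ref{sec:Walsh} treats subsampling for the Walsh system.
The results that we take from the literature are stated in Appendix~\ref{app}.

\paragraph{Notation.}
We write $[N]=\{1,\ldots,N\}$, use $\log$ for the natural logarithm, and denote the field with two elements by $\F_2$.
The set $\Sigma_n(J)$ consists of all linear combinations of at most $n$ functions $b_j$ with $j\in J$.
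The Walsh functions on $\F_2^d$ are $x\mapsto(-1)^{a\cdot x}$ with $a\in\F_2^d$.
From now on, the constants hidden in $\lesssim$, $\gtrsim$ and $\asymp$ are absolute.

\section{A basis without small sampling sets}\label{sec:basis}

We first work in a single block, described by two integers $k,t\geq1$.

\begin{definition}\label{def:flat}
Let $s\coloneqq2^k$ and $G\coloneqq\F_2^{k+t}$, so that $|G|=2^ts$.
A \emph{flat} is an affine subspace of $G$ of dimension $t$, and $\mathcal F$ is the set of all flats.
For $\tau\in[2^{-t/4},1]$, we put
\begin{equation}\label{eq:M}
M_\tau\coloneqq\frac{s}{32}\min\bigl\{\tau^{-2}kt,\,2^{t/2}\bigr\}.
\end{equation}
\end{definition}

A flat $F=\xi+U$ occupies the fraction $1/s$ of $G$.
The annihilator $U^\perp$ has $s$ elements, and
\begin{equation}\label{eq:indicator}
s\one_F(z)=\sum_{a\in U^\perp}(-1)^{a\cdot\xi}(-1)^{a\cdot z},\qquad z\in G.
\end{equation}

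\subsection{Analysis of random points}

If two flats meet, then their intersection has $2^j$ elements, where $\max\{0,t-k\}\leq j\leq t$.

\begin{lemma}\label{lem:intersect}
Let $F,F'\in\mathcal F$ be independent and uniformly distributed.
For $0\leq j\leq t$, we have
\begin{equation}
\Prob\bigl(|F\cap F'|=2^j\bigr)\leq16\cdot2^{-e_j},\qquad e_j\coloneqq(j+1)(j+k-t).
\end{equation}
\end{lemma}

\begin{proof}
The number of $j$-dimensional affine subspaces of $\F_2^a$ is
\[
A(a,j)=2^{a-j}\prod_{i=0}^{j-1}\frac{2^a-2^i}{2^j-2^i}.
\]
Since $\prod_{i\geq1}(1-2^{-i})>1/4$, it lies between $2^{(j+1)(a-j)}$ and $4\cdot2^{(j+1)(a-j)}$.
By symmetry, a fixed $j$-dimensional affine subspace of $G$ is contained in $F$ with probability $A(t,j)/A(k+t,j)$.
The expected number of such subspaces in $F\cap F'$ is therefore $A(t,j)^2/A(k+t,j)\leq16\cdot2^{-e_j}$.
\end{proof}

The next statement provides a flat that receives no point at all, or less than its share of a given weight.

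\begin{prop}\label{prop:random}
Let $\tau\in[2^{-t/4},1]$ and $1\leq m\leq M_\tau$.
Let $(z_1,\ldots,z_m)$ be uniformly distributed among the $m$-tuples of distinct elements of $G$.
Consider either of the following settings.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item We have $\tau=1$, and a flat is called \emph{light} if it contains none of the $z_i$.
\item Weights $w_1,\ldots,w_m\geq0$ with sum $W>0$ are fixed, and a flat $F$ is called \emph{light} if $\sum_iw_i\one_F(z_i)\leq(1-\tau/8)W/s$.
\end{enumerate}
Then the probability that no flat is light is at most $\exp(-2^{-22}\,2^{-7t/2}s)$.
\end{prop}

\begin{proof}
We generate the tuple from iid uniform points $y_1,\ldots,y_m\in G$.
If $y_i\notin\{z_1,\ldots,z_{i-1}\}$, we set $z_i=y_i$.
Otherwise, we use independent randomness to draw $z_i$ uniformly from $G\setminus\{z_1,\ldots,z_{i-1}\}$.
This produces the required distribution.
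Note that \eqref{eq:M} gives
\begin{equation}\label{eq:small}
m/|G|\leq2^{-t/2}/32\leq\tau/32.
\end{equation}

\emph{Step 1: Making one flat light.}
For $F\in\mathcal F$, define
\[
\rho_F\coloneqq\prod_{i=1}^m\frac{1-\tau\one_F(y_i)}{1-\tau/s}.
\]
Then $\E\rho_F=1$, and we let $\Prob_F$ be the probability measure with density $\rho_F$.
Under $\Prob_F$, the $y_i$ are still independent.
Since $s\geq2$, they take each value with probability at most $2/|G|$.
Hence $y_i$ is replaced with probability at most $2m/|G|$.
A replacement falls into $F$ with probability at most $|F|/(|G|-m)\leq2/s$.
Consequently,
\begin{equation}\label{eq:planted}
\Prob_F(z_i\in F)\leq\frac1s\Bigl(\frac{1-\tau}{1-\tau/s}+\frac{4m}{|G|}\Bigr).
\end{equation}

In setting (a), the expected number of points in $F$ is thus at most $4(m/s)^22^{-t}\leq2^{-8}$.
In setting (b), we use \eqref{eq:small} and $(1-\tau)/(1-\tau/2)\leq1-\tau/2$.
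They show that the expected weight in $F$ is at most $(1-\tau/4)W/s$.
By Markov's inequality, $F$ then fails to be light with probability at most $(1-\tau/4)/(1-\tau/8)\leq1-\tau/8$.
In both settings, we obtain
\begin{equation}\label{eq:first}
\E\bigl[\rho_F\one_{\{F\text{ is light}\}}\bigr]=\Prob_F(F\text{ is light})\geq\tau/8.
\end{equation}

\emph{Step 2: Intersecting pairs.}
Suppose that $|F\cap F'|=2^j$.
By independence,
\begin{equation}\label{eq:pair}
\E[\rho_F\rho_{F'}]=\Bigl(1+\tau^2\,\frac{2^{j-t}s^{-1}-s^{-2}}{(1-\tau/s)^2}\Bigr)^m\leq\exp\bigl(4\tau^2m\,2^{j-t}/s\bigr).
\end{equation}
We claim that
\begin{equation}\label{eq:pair2}
\E[\rho_F\rho_{F'}]\leq2^{e_j/2}.
\end{equation}
If $j=t-k$, then both sides are equal to one.
Otherwise, $i\coloneqq t-j$ satisfies $0\leq i\leq\min\{t,k-1\}$, and $e_j=(t-i+1)(k-i)$.
We have
\[
t\leq(i+1)(t-i+1),\qquad k\leq(i+1)(k-i),\qquad(i+1)^22^{-i}\leq9/4.
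\]
Together with $\tau^2m\leq skt/32$, this bounds the exponent in \eqref{eq:pair} by $kt2^{-i}/8\leq9e_j/32$.
As $9/32<(\log2)/2$, the claim follows.

Now consider
\[
Y\coloneqq\frac1{|\mathcal F|^2}\sum_{F\cap F'\neq\emptyset}\rho_F\rho_{F'},
\]
where the sum runs over ordered pairs and includes $F=F'$.
For $j=0$, \eqref{eq:small} and \eqref{eq:pair} give $\E[\rho_F\rho_{F'}]\leq\exp(4m/|G|)\leq2$.
For $j\geq\max\{1,t-k\}$, we use \eqref{eq:pair2} and $e_j/2\geq j+k-t$.
Lemma~\ref{lem:intersect} then yields
\begin{equation}\label{eq:second}
\E Y\leq32\cdot2^{t-k}+16\sum_{j\geq1}2^{-(j+k-t)}=48\cdot2^t/s.
\end{equation}

\emph{Step 3: Disjoint light flats.}
Let $\nu=\nu(z_1,\ldots,z_m)$ be the largest size of a family of pairwise disjoint light flats, and put
\[
Z\coloneqq\frac1{|\mathcal F|}\sum_{F\text{ light}}\rho_F.
\]
We apply Lemma~\ref{lem:MS} to the graph on the light flats in which distinct intersecting flats are adjacent.
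It gives $Z^2\leq\nu Y$, and this remains true if there is no light flat.
The Cauchy--Schwarz inequality implies $(\E Z)^2\leq\E\nu\cdot\E Y$.
From \eqref{eq:first}, \eqref{eq:second} and $\tau^2\geq2^{-t/2}$, we get
\begin{equation}\label{eq:nu}
\E\nu\geq\frac{\tau^2}{64}\cdot\frac{s}{48\cdot2^t}\geq2^{-12}\,2^{-3t/2}s.
\end{equation}

\emph{Step 4: Concentration.}
Fix $z_1,\ldots,z_{i-1}$ and two possible values $u,u'$ of $z_i$.
The transposition of $u$ and $u'$, applied to all entries, maps the tuples with $z_i=u$ bijectively to those with $z_i=u'$.
It does not affect the lightness of a flat that contains neither $u$ nor $u'$.
At most two members of a disjoint family contain one of these points, so $\nu$ changes by at most two.
Thus the martingale $\E[\nu\,|\,z_1,\ldots,z_i]$ has increments bounded by two.
Lemma~\ref{lem:Azuma}, \eqref{eq:nu} and $m\leq2^{t/2}s/32$ give
\[
\Prob(\nu=0)\leq\exp\Bigl(-\frac{(\E\nu)^2}{8m}\Bigr)\leq\exp\bigl(-2^{-22}\,2^{-7t/2}s\bigr).\qedhere
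\]
\end{proof}

\subsection{From random points to arbitrary points}

The exponent in Proposition~\ref{prop:random} is linear in $s$, and so is the logarithm of the number of subsets of $G$.
For this reason, the number of permutations below does not depend on $k$.

\begin{prop}\label{prop:perm}
Let $k\geq1$, $t\geq48$ and $L=2^{5t}$.
There are permutations $\pi_1,\ldots,\pi_L$ of $G$ with the following properties.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item For every $S\subset G$ with $|S|\leq M_1$, there are $r\in[L]$ and $F\in\mathcal F$ with $\pi_r(S)\cap F=\emptyset$.
\item Let $\tau\in[2^{-t/4},1]$ be an integer power of two.
For every probability measure $w$ on $G$ that is supported on at most $M_\tau$ points, there are $r\in[L]$ and $F\in\mathcal F$ with
\[
w\bigl(\pi_r^{-1}(F)\bigr)\leq(1-\tau/16)/s.
\]
\end{enumerate}
\end{prop}

\begin{proof}
In (b), we round each mass of $w$ up to an integer multiple of $1/|G|$.
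The resulting measure $\tilde w\geq w$ has the same support.
By \eqref{eq:small}, its total mass satisfies $W\leq1+\tau/16$.
Since $(1-\tau/8)(1+\tau/16)\leq1-\tau/16$, it suffices to find $r$ and $F$ with $\tilde w(\pi_r^{-1}(F))\leq(1-\tau/8)W/s$.

Each $\tilde w$ is described by $|G|$ non-negative integers with sum at most $2|G|$.
So there are at most $\binom{3|G|}{|G|}\leq8^{|G|}$ rounded measures.
There are at most $t$ values of $\tau$ and at most $2^{|G|}$ sets $S$.
In total, we have to meet at most $(t+1)8^{|G|}\leq16^{|G|}$ requirements.

Choose the permutations independently and uniformly.
Each of them maps a fixed tuple of distinct points to a uniformly distributed one.
By Proposition~\ref{prop:random}, a given requirement fails for all $r\in[L]$ with probability at most
\[
\exp\bigl(-2^{-22}\,2^{3t/2}s\bigr)=\exp\bigl(-2^{t/2-22}|G|\bigr)\leq e^{-4|G|}.
\]
As $16<e^4$, all requirements are met with positive probability.
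\end{proof}

\subsection{The basis and its main property}

We now place blocks for all sparsity levels into one basis of the functions on $\F_2^d$.
For $1\leq k\leq d-336$, let
\[
t_k\coloneqq\lfloor(d-k)/7\rfloor\geq48,\qquad\ell_k\coloneqq d-k-t_k\geq6t_k.
\]
Each value of $t_k$ occurs at most seven times.
Hence
\[
\sum_k2^{5t_k}2^{-\ell_k}\leq7\sum_{t\geq48}2^{-t}<1.
\]
By Kraft's inequality, there are distinct binary words $u_{k,r}\in\F_2^{\ell_k}$, where $r\in[2^{5t_k}]$, none of which is a suffix of another.
Let $\pi_{k,r}$ be the permutations from Proposition~\ref{prop:perm} for the parameters $k$ and $t_k$.

For a given $k$, split $x\in\F_2^d$ as $x=(x',x'')\in\F_2^{k+t_k}\times\F_2^{\ell_k}$.
The Walsh functions whose frequency ends in $u_{k,r}$ form an orthonormal basis of the space
\[
\bigl\{x\mapsto\phi(x')(-1)^{u_{k,r}\cdot x''}\colon\ \phi\colon\F_2^{k+t_k}\to\C\bigr\}.
\]
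Since $\pi_{k,r}$ is a bijection, so do the functions
\begin{equation}\label{eq:block}
x\mapsto(-1)^{a\cdot\pi_{k,r}(x')}(-1)^{u_{k,r}\cdot x''},\qquad a\in\F_2^{k+t_k}.
\end{equation}
No frequency ends in two of the chosen words.
We may therefore replace all these blocks of the Walsh basis by \eqref{eq:block} at once, and keep the remaining Walsh functions.
The result is an orthonormal basis $h^d_1,\ldots,h^d_{2^d}$ of $\pm1$-valued functions on $\F_2^d$.
For $d\leq336$, it is the Walsh basis itself.

\begin{definition}\label{def:basis}
Let $\Omega=\F_2^\N$ be the Cantor group with its Haar probability measure $\mu$.
The system $\mathcal B^\ast=\{b_j\colon j\in\N\}$ is given by $b_1=1$ and
\[
b_{2^d+j}(x)\coloneqq(-1)^{x_{d+1}}h^d_j(x_1,\ldots,x_d),\qquad d\geq0,\quad j\in[2^d].
\]
\end{definition}

By induction, $b_1,\ldots,b_{2^d}$ form an orthonormal basis of the functions of the first $d$ digits.
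Thus $\mathcal B^\ast$ is an orthonormal basis of $L_2(\mu)$ consisting of continuous $\pm1$-valued functions.
Moreover, $(b_j(x))_{x\in\F_2^d,\,j\in[2^d]}$ is a Hadamard matrix for every $d$.
Recall the quantity $\Phi_\delta$ from \eqref{eq:Phi}, which we also use with $\delta=1$.

\begin{theorem}\label{thm:main}
There is an absolute constant $c>0$ such that the basis $\mathcal B^\ast$ has the following properties for all integers $2\leq n\leq N$ and all points $x^1,\ldots,x^m\in\Omega$.
\begin{enumerate}[label=(\roman*),itemsep=2pt]
\item If $m<c\,\Phi_1(n,N)$, then some non-zero $g\in\Sigma_n([N])$ vanishes at $x^1,\ldots,x^m$.
If in addition $N\geq2^{338}n$, then $g$ can be chosen as a signed sum of $s\leq n$ distinct basis functions such that $|g|=s\one_E$ for a set $E$ with $\mu(E)=1/s$.
\item If $0<\delta<1$ and there are weights $w_1,\ldots,w_m\geq0$ with
\begin{equation}\label{eq:disc}
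(1-\delta)\|g\|_{L_2}^2\leq\sum_{i=1}^mw_i|g(x^i)|^2\leq(1+\delta)\|g\|_{L_2}^2\qquad\text{for all }g\in\Sigma_n([N]),
\end{equation}
then $m\geq c\,\Phi_\delta(n,N)$.
\end{enumerate}
\end{theorem}

\begin{proof}
If $N<2^{338}n$, then $\Phi_\delta(n,N)\lesssim n$ for every $\delta$.
Both claims then hold because, for $m<n$, some non-zero element of $V_{[n]}$ vanishes at all the points.

So let $N\geq2^{338}n$, and put $d=\lfloor\log_2N\rfloor-1$ and $k=\lfloor\log_2n\rfloor$.
Then $2^{d+1}\leq N$ and $2^{d-k}\geq N/(4n)$, which gives $1\leq k\leq d-336$.
We use the notation of Definition~\ref{def:flat} with $t=t_k$.
We have $n/2<s\leq n$ and $2^{7t}\geq2^{-8}N/n$.
In particular,
\begin{equation}\label{eq:param}
s\asymp n,\qquad k\gtrsim\log n,\qquad t\gtrsim\log(eN/n),\qquad2^{t/2}\gtrsim(N/n)^{1/14}.
\end{equation}

For $x\in\Omega$, let $x'\in G$ consist of the first $k+t$ digits and $x''$ of the following $\ell_k$ digits.
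For $r\in[2^{5t}]$ and $F\in\mathcal F$, consider
\[
g_{r,F}(x)\coloneqq s\one_F\bigl(\pi_{k,r}(x')\bigr)\,(-1)^{u_{k,r}\cdot x''+x_{d+1}}.
\]
By \eqref{eq:indicator} and \eqref{eq:block}, this is a signed sum of $s$ distinct functions $b_j$ with $j\leq2^{d+1}\leq N$.
Its modulus is $s$ on a set of measure $1/s$ and zero elsewhere.
In particular, $\|g_{r,F}\|_{L_2}^2=s$.

To prove (i), note that $M_1\gtrsim\Phi_1(n,N)$ by \eqref{eq:param}.
If $m\leq M_1$, we apply Proposition~\ref{prop:perm}(a) to $S=\{(x^i)'\colon i\in[m]\}$.
It provides a function $g_{r,F}$ that vanishes at all the points.

We turn to (ii).
By \eqref{eq:disc}, no non-zero element of $\Sigma_n([N])$ vanishes at all the points.
So (i) gives $m\gtrsim\Phi_1(n,N)$, which settles the case $\delta\geq1/32$.

For $\delta<1/32$, let $\tau\leq1$ be the smallest integer power of two with $\tau\geq\max\{32\delta,2^{-t/4}\}$.
Then $\tau^{-2}\gtrsim\min\{\delta^{-2},2^{t/2}\}$, and \eqref{eq:param} shows that $M_\tau\gtrsim\Phi_\delta(n,N)$.
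Suppose that $m\leq M_\tau$.
Inserting $g=b_1$ into \eqref{eq:disc}, we see that $W=\sum_iw_i$ lies in $[1-\delta,1+\delta]$.
We apply Proposition~\ref{prop:perm}(b) to the probability measure obtained by placing the mass $w_i/W$ at $(x^i)'$ for each $i$.
This yields $r$ and $F$ with
\[
\sum_{i=1}^mw_i|g_{r,F}(x^i)|^2\leq s^2W\,\frac{1-\tau/16}{s}\leq(1+\delta)(1-2\delta)s<(1-\delta)\|g_{r,F}\|_{L_2}^2,
\]
in contradiction to \eqref{eq:disc}.
Hence $m>M_\tau$, and the theorem follows for sufficiently small $c$.
\end{proof}

\begin{remark}[Dependence on the RIP constant]
For $w_i=1/m$, condition \eqref{eq:disc} is the RIP of order $n$ for the matrix $m^{-1/2}(b_j(x^i))_{i\in[m],\,j\in[N]}$.
Since $R^{1/14}\gtrsim R^{1/15}\log(eR)$ for $R\geq1$, every choice of the points and weights requires
\[
m\gtrsim\delta^{-2}n\log n\log(eN/n)\qquad\text{if}\quad N\geq n\bigl(\delta^{-2}\log(en)\bigr)^{15}.
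\]
The upper bound proved in \cite{BIKa} contains the factor $\delta^{-5}$, so we do not claim sharpness in $\delta$.
\end{remark}

\section{Minimal number of samples -- matching bounds}\label{sec:IO}

Throughout this section, the basis is $\mathcal B^\ast$ and $J=[N]$, unless stated otherwise.

\subsection{Instance optimality}

\begin{theorem}\label{thm:sharp}
There are absolute constants $c_1,c_2,C_0>0$ such that the following holds whenever $n$ and $N$ satisfy \eqref{eq:range}.
\begin{enumerate}[label=(\roman*),itemsep=2pt]
\item If a decoder $T_\X$ satisfies \eqref{eq:IO} for some $q\in[2,\infty]$ and some finite $C$, which may depend on all parameters, then
\[
m\geq c_1n\log n\log(eN/n).
\]
\item There are $m\leq c_2n\log n\log(eN/n)$ points for which \rlasso\ satisfies \eqref{eq:IO} with $C=C_0$ for all $q\in[2,\infty]$.
\end{enumerate}
\end{theorem}

\begin{proof}
Under \eqref{eq:range}, we have
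\[
(N/n)^{1/14}=(N/n)^{1/15}(N/n)^{1/210}\gtrsim\log n\log(eN/n),
\]
and therefore
\begin{equation}\label{eq:Phi1}
\Phi_1(n,N)\asymp n\log n\log(eN/n).
\end{equation}
The right-hand side of \eqref{eq:IO} is zero on $\Sigma_n([N])$, so $T_\X$ reproduces every function in this set.
If such a function $g$ vanishes on $\X$, then $g=T_\X(g)=T_\X(0)=0$.
Thus (i) follows from Theorem~\ref{thm:main}(i).

For (ii), choose $d$ with $N\leq2^d<2N$, and note that $2n\leq N$.
We apply Theorem~\ref{thm:BIK} with $v=2n$ to the Hadamard matrix formed by $b_1,\ldots,b_{2^d}$.
Each selected row corresponds to a point of $\Omega$, obtained by appending zeros.
The RIP is inherited by the first $N$ columns, and Theorem~\ref{thm:rlasso} completes the proof.
\end{proof}

Theorem~\ref{thm:BIK} applies to every orthonormal basis of unimodular functions on $N$ equally weighted points.
If $N$ is a power of two, then $b_1,\ldots,b_N$ is therefore a hardest basis of this kind, up to a constant factor and simultaneously for all $n$ in the range \eqref{eq:range}.

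\begin{remark}[Adaptive points and the factor $B^2$]
\hfill
\begin{enumerate}[itemsep=2pt]
\item Part (i) also holds for deterministic algorithms that choose each point after seeing the previous values.
Indeed, apply Theorem~\ref{thm:main}(i) to the points chosen for $f=0$.
The resulting function $g$ leads to the same points and the same data.
\item Let $B^2\in\N$.
On $\Omega\times[B^2]$ with the product probability measure, the functions $Bb_j\otimes\one_{\{r\}}$ form an orthonormal basis bounded by $B$.
Take $J=[N]\times[B^2]$.
One of the copies of $\Omega$ contains at most $m/B^2$ sampling points.
Under \eqref{eq:range}, estimate \eqref{eq:IO} for this basis thus requires
\[
m\gtrsim B^2n\log n\log\frac{e|J|}{B^2n}.
\]
So the factor $B^2$ in \cite[Prop.~2.8]{MNPSU} is needed together with the two logarithms.
\end{enumerate}
\end{remark}

\begin{remark}[The remaining range]\label{rem:window}
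For $n\leq N<n\log^{15}(en)$, we do not determine the worst case.
Here, a classical argument for the Walsh basis leaves only a small gap.
Let $N=|G|=2^ts$ and let $\X\subset G$ have $m\leq N/2$ elements.
Choose $\xi,v_1,\ldots,v_t\in G$ independently and uniformly.
By $t$ applications of the Cauchy--Schwarz inequality, the set $\xi+\operatorname{span}(v_1,\ldots,v_t)$ avoids $\X$ with probability at least $(1-m/N)^{2^t}\geq4^{-m/s}$.
The $v_i$ are linearly dependent with probability less than $1/s$.
So some flat avoids $\X$ if $m\leq sk/2$.
By \eqref{eq:indicator}, the Walsh basis needs $m\gtrsim\min\{N,n\log n\}$.
In the range in question, this is within a factor $\mathcal O(\log\log(e^2n))$ of the upper bound.
\end{remark}

\subsection{Sampling widths and large subsystems}

Let $\mathbf F_N\coloneqq\{f\in V_{[N]}\colon\|f\|_{\mathcal A_1}\leq1\}$.
Its non-linear sampling widths are
\[
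\varrho_m(\mathbf F_N)_{L_q}\coloneqq\inf_{|\X|\leq m}\ \inf_{T}\ \sup_{f\in\mathbf F_N}\|f-T_\X(f)\|_{L_q}.
\]

\begin{corollary}\label{cor:widths}
Let $N$ be sufficiently large, $\log^2N\leq m\leq N/\log^{15}N$ and $2\leq q<\infty$.
Then
\begin{equation}\label{eq:widths}
\varrho_m(\mathbf F_N)_{L_q}\asymp\Bigl(\frac{\log m\,\log(N/m)}{m}\Bigr)^{1/q}.
\end{equation}
\end{corollary}

\begin{proof}
Fix $A>0$ and put $n=\lceil Am/(\log m\log(N/m))\rceil$.
Our assumptions give $\log(N/m)\leq\sqrt m$ and $\log m\leq N/m$.
For $N\geq N_0(A)$, we thus have $2\leq m^{1/3}\leq n\leq m$ and $N/m\leq N/n\leq(N/m)^3$.
Hence \eqref{eq:range} holds, $N\geq2^{338}n$, and
\begin{equation}\label{eq:inverse}
Am/3\leq n\log n\log(eN/n)\leq8Am.
\end{equation}

If $A$ is a small absolute constant, then Theorem~\ref{thm:sharp}(ii) uses at most $m$ points.
By \eqref{eq:IO}, the error on $\mathbf F_N$ is at most $C_0n^{-1/q}$.

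If $A$ is a large absolute constant, then $m<c\,\Phi_1(n,N)$ by \eqref{eq:Phi1} and \eqref{eq:inverse}.
Given $\X$, take $g$ from Theorem~\ref{thm:main}(i).
Both functions $\pm g/s$ belong to $\mathbf F_N$ and vanish on $\X$.
For one of them, the error of any decoder is at least $\|g/s\|_{L_q}=s^{-1/q}\geq n^{-1/q}$.
\end{proof}

With $m$ arbitrary linear measurements, the optimal $L_2$-error on $\mathbf F_N$ has the order $(\log(N/m)/m)^{1/2}$, by the theorem of Kashin, Garnaev and Gluskin, see \cite[Chap.~10]{FoRa13}.
Function values therefore lose the factor $\sqrt{\log m}$ throughout the range of Corollary~\ref{cor:widths}.

Transposing the Hadamard matrix leads to a second application.
Let $\varphi_1,\ldots,\varphi_N$ be an orthonormal system bounded by one, let $1<m\leq N/4$, and put $\kappa=((N/m)\log m)^{1/2}$.
Gu\'edon, Mendelson, Pajor and Tomczak-Jaegermann \cite{GMPT08} showed that one can delete at most $m$ of the functions such that
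\[
\|\varphi\|_{L_2}\lesssim\kappa(\log\kappa)^{5/2}\|\varphi\|_{L_1}
\]
on the span of the others.
The exponent $5/2$ was lowered to $1/2$ in \cite{BIKb}.
It cannot be lowered further in a statement for all $m$.

\begin{corollary}\label{cor:subsystems}
Let $N=2^d$ be sufficiently large.
There is an orthonormal system of $N$ functions with values $\pm1$ that has the following property.
If $\log^2N\leq m\leq N/\log^{15}N$, then the span of any $N-m$ of these functions contains some $\varphi\neq0$ with
\[
\|\varphi\|_{L_2}\gtrsim\kappa(\log\kappa)^{1/2}\|\varphi\|_{L_1}.
\]
\end{corollary}

\begin{proof}
The functions $\varphi_x(j)\coloneqq b_j(x)$, $x\in\F_2^d$, are orthonormal on $[N]$ with the uniform probability measure.
Let $\X$ be the set of the $m$ deleted indices.
Take $n$ and $g$ as in the lower bound of the preceding proof, and put $\varphi=\sum_{x\notin\X}g(x)\varphi_x$.
Since $g$ vanishes on $\X$, we have $\varphi(j)=N\langle g,b_j\rangle$.
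So $\varphi$ is non-zero and supported on a set of measure at most $n/N$.
By the Cauchy--Schwarz inequality,
\[
\frac{\|\varphi\|_{L_2}^2}{\|\varphi\|_{L_1}^2}\geq\frac Nn\gtrsim\frac Nm\log m\,\log(N/m)\geq\kappa^2\log\kappa,
\]
where the last step uses $\kappa\leq N/m$.
\end{proof}

Corollary~\ref{cor:subsystems} does not cover the proportional case $m\asymp N$ studied in \cite{Tal98}.

\section{The Walsh system as a special case -- subsampling}\label{sec:Walsh}

A standard way to obtain good points for least squares is to draw an iid pool and then select a small subset of it \cite{BSU23}.
For sparse recovery, this strategy cannot remove the factor $\log n$ even in the unmodified Walsh basis.
Disjoint groups of variables now play the role of the permutations.

Let $n\geq2$ and $N\geq2^{336}n$, and put
\[
k=\lfloor\log_2n\rfloor,\qquad t=\lfloor\tfrac17\log_2(N/n)\rfloor\geq48,\qquad D=2^{6t}(k+t).
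\]
Divide the $D$ variables into $2^{6t}$ groups of size $k+t$.
Let $J\subset\F_2^D$ consist of the frequencies that are supported in a single group.
Then $J$ is downward closed, $|J|\leq2^{k+7t}\leq N$, and $V_J$ consists of all sums of functions that depend on one group each.

\begin{theorem}\label{thm:pool}
There is an absolute constant $c>0$ such that the following holds for the Walsh basis on $\F_2^D$ and the above set $J$.
Draw a pool of $P\leq\exp((N/n)^{1/7})$ iid uniform points.
With probability at least $1-e^{-n}$, for every subset $\X$ of the pool with $|\X|<c\,\Phi_1(n,N)$ there is a non-zero $g\in\Sigma_n(J)$ that vanishes on $\X$.
On this event, no decoder based on such a subset satisfies \eqref{eq:IO}.
\end{theorem}

\begin{proof}
The relations \eqref{eq:param} hold again, so $M_1\gtrsim\Phi_1(n,N)$.
Let $m=\lfloor M_1\rfloor$ and fix $m$ indices from $[P]$, with repetitions allowed.
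The restrictions of the corresponding points to one group form a random subset of $G$.
Given its cardinality, this subset is uniformly distributed.
By Proposition~\ref{prop:random}(a), it meets all flats with probability at most $\exp(-2^{-22}\,2^{-7t/2}s)$.

The groups are independent.
Hence the probability that all flats are met in every group is at most
\[
\exp\bigl(-2^{-22}\,2^{5t/2}s\bigr)\leq\exp\bigl(-2\cdot2^{3t/2}s\bigr).
\]
Since $\log P\leq2^{t+1}$, the indices can be chosen in at most $P^m\leq\exp(2^{3t/2}s)$ ways.
Outside an event of probability $\exp(-2^{3t/2}s)\leq e^{-n}$, every set of at most $m$ pool points thus misses a flat in some group.
By \eqref{eq:indicator}, the indicator function of this flat belongs to $\Sigma_n(J)$.
The last claim follows as in Theorem~\ref{thm:sharp}(i).
\end{proof}

\begin{remark}
We do not know whether the full Walsh basis on $\F_2^d$ requires the order \eqref{eq:main} for arbitrary points.
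It would suffice to show, in the corresponding range of $k$ and $t$, that every subset of $\F_2^{k+t}$ meeting all flats has $\gtrsim2^kkt$ elements.
The permutations in Proposition~\ref{prop:perm} allow us to bypass this question.
\end{remark}

\appendix

\section{Results from the literature}\label{app}

The lower bounds rely on the following two classical inequalities.

\begin{lemma}[Motzkin and Straus \cite{MS65}]\label{lem:MS}
Consider a finite graph whose largest independent set has $\nu$ vertices, and assign a number $p_v\geq0$ to each vertex $v$.
Then
\[
\Bigl(\sum_vp_v\Bigr)^2\leq\nu\sum_{(v,v')}p_vp_{v'},
\]
where the last sum runs over all ordered pairs of equal or adjacent vertices.
\end{lemma}

\begin{lemma}[Azuma, see {\cite[Chap.~7]{AlSp16}}]\label{lem:Azuma}
Let $Z_0,\ldots,Z_m$ be a real martingale with $|Z_i-Z_{i-1}|\leq b$ for all $i$.
Then $\Prob(Z_m\leq Z_0-a)\leq\exp(-a^2/(2b^2m))$ for every $a\geq0$.
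\end{lemma}

The next two theorems enter only the upper bounds in Theorem~\ref{thm:sharp} and Corollary~\ref{cor:widths}.
A matrix $\mathbf A$ has the RIP of order $v$ with constant $\delta$ if $(1-\delta)\|\mathbf z\|_{\ell_2}^2\leq\|\mathbf A\mathbf z\|_{\ell_2}^2\leq(1+\delta)\|\mathbf z\|_{\ell_2}^2$ for all $\mathbf z$ with at most $v$ non-zero entries.

\begin{theorem}[{\cite[Thms.~1.4 and 1.6]{BIKa}}]\label{thm:BIK}
There is an absolute constant $C$ with the following property.
Let $\mathbf H\in\C^{N\times N}$ satisfy $\mathbf H^\ast\mathbf H=N\mathbf I$ and $|H_{ij}|\leq1$, and let $1\leq v\leq N$.
Then one can select $m\leq Cv\log(2v)\log(2eN/v)$ rows of $\mathbf H$ which, after multiplication by $m^{-1/2}$, form a matrix with the RIP of order $v$ and constant $1/5$.
\end{theorem}

In \cite{BIKa}, the rows are chosen at random, under the condition $m\leq N/2$ and with a failure probability that tends to zero as $N\to\infty$.
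In the remaining cases, one keeps all rows and enlarges $C$.

\begin{theorem}[{\cite[Thm.~2.5, Prop.~2.6 and proof of Thm.~2.9]{MNPSU}}]\label{thm:rlasso}
There are absolute constants $C_0,C_1>0$ with the following property.
Suppose that $|b_j|\leq1$ for all $j$, and that $\mathbf A=m^{-1/2}(b_j(x^i))_{i\in[m],\,j\in J}$ has the RIP of order $2n$ with constant $1/5$.
Define the \rlasso\ decoder by $T_\X(f)=\sum_{j\in J}z_jb_j$, where $\mathbf z$ minimizes
\[
\|\mathbf z\|_{\ell_1}+C_1\sqrt n\,\bigl\|\mathbf A\mathbf z-m^{-1/2}(f(x^i))_{i\in[m]}\bigr\|_{\ell_2}.
\]
Then \eqref{eq:IO} holds with $C=C_0$ for all $2\leq q\leq\infty$.
\end{theorem}

\end{document}
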